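# LOWER BOUNDS FOR VARIABLE-SHIFT ALGORITHMS FOR THE RICCATI EQUATION WITH A NONSINGULAR M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the alternating iterations with triangular splitting of Guan, Ivanov–Yang and Ivanov–Baeva can gain if every half-step has its own shift. The M-matrix has arbitrary order, diagonal entries in $[1,\kappa]$, and absolute off-diagonal row sums at most $\eta<1$ times the diagonal. The iterations start from zero, and residuals are measured in the maximum row sum norm. For every $\eta>0$ the worst-case number of steps is at least a positive power of $\kappa$, even with complex shifts fitted to the equation. The best exponent tends to $1$ as $\eta\to1$ and equals $(2+o(1))\log\log(1/\eta)/\log(1/\eta)$ as $\eta\to0$. The hard equations here are linear. A second construction, with a nonzero starting matrix, shows that the quadratic term alone also forces a power law.

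**MSC:** 15A24, 65F45.

**keywords:** M-matrix, Riccati equation, alternating iteration, variable shifts, lower bound.

## 1 Introduction

We study iterations for the minimal nonnegative solution $S$ of

$$\mathcal R(X):=XCX-XD-AX+B=0,\tag{1}$$

where $K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}$ is a nonsingular M-matrix.

The ALI method of Bai, Guo and Xu [1] alternates a linear solve from the right with one from the left. Its later variants leave the quadratic term out of these solves. They have the form

$$X_{t+1}=\begin{cases}X_t+\mathcal R(X_t)(\gamma_tI+M_D)^{-1},&t\text{ even (a $D$-step)},\\ X_t+(\gamma_tI+M_A)^{-1}\mathcal R(X_t),&t\text{ odd (an $A$-step)}.\end{cases}\tag{2}$$

With $L_A,L_D$ denoting lower triangular parts, the choices are as follows.

| Iteration | $M_A$ | $M_D$ |
|---|---|---|
| NALI, Guan and Lu [6] | $A$ | $D$ |
| MALI, Guan [5] | $L_A$ | $L_D$ |
| IY, Ivanov and Yang [10] | $A$ | $L_D$ |
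| IB, Ivanov and Baeva [9] | $L_A$ | $D$ |

The mixed Algorithm 3 of [9] selects IY or IB by comparing the diagonals of $A$ and $D$. These papers use fixed shifts, large enough to give monotone convergence. In [9] the shift is at least the largest diagonal entry of $K$, which makes the iteration slow when the diagonal entries are widely spread.

Variable shifts are the usual remedy. For $C=0$, NALI is the Peaceman–Rachford method [12]. If $A$ and $D$ are symmetric with spectra in $[1,\kappa]$, Zolotarev shifts reach tolerance $\varepsilon$ in the spectral norm in $O(\log\kappa\,\log(1/\varepsilon))$ steps [2]. Guo and Liang [8] use Zolotarev's problem to choose shifts for a Riccati iteration whose linear systems are updated at each step. Kürschner [11] gives inner tolerances under which inexact solves preserve the behaviour of the Sylvester iteration. These results do not cover the fixed splittings in (2), and we know of no earlier power-law bound for them that allows arbitrary shifts.

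Let $\mathcal K(\kappa,\eta)$, $0<\eta<1$, be the set of Z-matrices $K$, of any order, with

$$1\le k_{ii}\le\kappa,\qquad \sum_{j\ne i}|k_{ij}|\le\eta k_{ii}.$$

Theorem 1 shows that on this class no choice of shifts gives MALI, IY or IB a logarithmic step count. For large $\kappa$ the worst case needs at least order $\kappa^{0.13}$ steps when $\eta=10^{-6}$, and order $\kappa^{0.81}$ when $\eta=0.99$. Theorem 2 gives, for very small $\eta$, a cycle of positive shifts that converges for every equation of the class. Consequently the exponent in the lower bound is asymptotically sharp as $\eta\to0$, including its constant. It is also sharp as $\eta\to1$.

Two ideas are borrowed. The lower bound uses the Mellin integral behind the $\cos\pi\rho$ theorem for entire functions [3, Chapter 3]. The cycle nests short damping steps between long steps, as in the telescopic integrators of Gear and Kevrekidis [4].

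Matrix inequalities and absolute values are entrywise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum row sum norm. Complex powers are principal. A *step* is one line of (2), and shifts are *admissible* if the inverses in (2) exist. For $\mathcal R(X_0)\neq0$ we put $\mathrm{RES}_t=\|\mathcal R(X_t)\|/\|\mathcal R(X_0)\|$. When $X_0=0$ this is the stopping quantity of [9], taken in our norm.

## 2 Iterative methods and properties

We recall some standard facts (see [7]). Let $K$ be a Z-matrix with $K\mathbf 1>0$, and let $\gamma=\max k_{ii}$. The map $\Gamma(X)=X+\mathcal R(X)/(2\gamma)$ has nonnegative coefficients and preserves $\{X\ge0:X\mathbf 1\le\mathbf 1\}$. Its iterates from $0$ therefore increase to $S$. Hence $S\mathbf 1\le\mathbf 1$, and $S\le Z$ whenever $Z\ge0$ and $\mathcal R(Z)\le0$.

The constant shift serves as the benchmark.

**Proposition 1.** *Let $K\in\mathcal K(\kappa,\eta)$, $X_0=0$, $\gamma_t=\gamma=\max k_{ii}$ and $\tau=(1-\eta)/2$. All four iterations satisfy $\mathrm{RES}_t\le2(\kappa/\tau)^2(1-\tau/\kappa)^t$.*

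**Proof.** Let $Z$ be the minimal solution for $K-\tau I$, a matrix with positive row sums. Then $\mathcal R(Z)=-2\tau Z$, so $S\le Z$. Also $(A-\tau I)Z\mathbf 1\le B\mathbf 1$, so $\|Z\|\le\|B\|/\tau$. With $\delta=\tau/\gamma$ we have $S\le\Gamma(Z)=(1-\delta)Z$. It follows that

$$\delta S\le Z-S,\qquad \Gamma'(S)(Z-S)\le\Gamma(Z)-S\le(1-\delta)(Z-S).$$

The usual induction, as in [9], gives $0\le X_t\le S$ and $\mathcal R(X_t)\ge0$. The inverses in (2) are at least $I/(2\gamma)$, so $X_{t+1}\ge\Gamma(X_t)$. Thus $S-X_t\le\Gamma'(S)^tS\le\delta^{-1}(1-\delta)^tZ$. Finally, $\mathcal R(X_t)\le2\gamma(S-X_t)$. ∎

The order $\kappa$ is attained for $A=\operatorname{diag}(1,\kappa)$, $D=(1)$, $C=0$.

We now pass to arbitrary shifts, starting with a scalar problem. A pair $(x,y)$ of complex numbers is called

- *split* if $x=1$, $0<|y|<1$ and $|1-y|<1$;
- *exact* if $x=e^{\mathrm i\psi}$ with $0<\psi<\pi/2$, and $y=0$.

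Here $x$ represents the part of a coefficient that is inverted and $y$ the part that is not. For $0<\rho<1$ put

$$g(\rho)=\operatorname{Re}(y-x)^\rho,\qquad l(\rho)=\operatorname{Re}x^\rho-\operatorname{Re}y^\rho>0.$$

Given pairs $(x_A,y_A)$ and $(x_D,y_D)$, the *test triples* $(a,d,\lambda)$ of kind $A$ and of kind $D$ are, respectively,

$$\big(x_Ar,\ b,\ (x_A-y_A)r+b\big),\qquad\big(b,\ x_Dr,\ (x_D-y_D)r+b\big),$$

and their complex conjugates, where $1\le b\le2\le r$. The *multiplier* of a $D$-step at a triple is $1-\lambda/(\gamma+d)$. That of an $A$-step is $1-\lambda/(\gamma+a)$.

**Lemma 1.** *Suppose that at least one of the two pairs is split, that $0<\beta<1$, and that*

$$g_A(\beta)>0,\qquad g_D(\beta)>0,\qquad g_A(\beta)g_D(\beta)>l_A(\beta)l_D(\beta).$$

*There is $c>0$ such that, for all large $R$ and all $N\ge1$, some finite set of test triples with $r\le R$ has the following property. For any $t\le N$ and any complex $\gamma_0,\dots,\gamma_{t-1}$, the product of the $t$ multipliers at one of these triples is defined and has modulus at least $\exp(-cNR^{-\beta}\log R)$.*

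**Proof.** We construct a probability measure on the triples under which no single step makes much progress. We treat $D$-steps. For $A$-steps, exchange the letters $A$ and $D$.

*Step 1: weights for the two kinds.* Choose $w_A,w_D>0$ such that

$$w_Ag_A(\rho)>w_Dl_D(\rho),\qquad w_Dg_D(\rho)>w_Al_A(\rho)\tag{3}$$

at $\rho=\beta$. Then (3) holds on $(0,\beta]$. Indeed, $g(\rho)=|y-x|^\rho\cos\rho\vartheta$ with $|y-x|\le1$, $\vartheta>\pi/2$ and $\beta\vartheta<\pi/2$, so $g$ is positive and decreasing. For a split pair $l$ is increasing. For an exact pair $l(\rho)=\cos\rho\psi$, and $\cos\rho\vartheta/\cos\rho\psi$ is decreasing and less than $1$. The last fact also gives $w_A>w_D$ when the pair $D$ is exact.

Let $L(\gamma,r)$ be the mean, over $b\in[1,2]$ and over conjugation of the pairs, of

$$w_A\log\left|\frac{\gamma+(y_A-x_A)r}{\gamma+b}\right|+w_D\log\left|\frac{\gamma-b+y_Dr}{\gamma+x_Dr}\right|.$$

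The two fractions are the multipliers at the two kinds of triples. We have $\int_1^2\log|\gamma\pm b|\,db=\log(1+|\gamma|)+O(1)$ uniformly in $\gamma$. Hence there are constants $s_0,c_0\ge1$ such that, for $r\ge2$:

(a) $L(\gamma,r)\ge1$ if $r\ge s_0(1+|\gamma|)$;

(b) $L(\gamma,r)\le c_0\log r+w_D\log^+\big(1/|r-|\gamma||\big)$;

(c) $|L(\gamma,r)|\le c_0r/|\gamma|$ if $r\le|\gamma|/4$.

In (a) we used $w_A>w_D$ in the case $y_D=0$.

*Step 2: the scaling limit.* Let $|\gamma|\to\infty$ and $|\arg\gamma|\to\varphi\in[0,\pi]$. Then $L(\gamma,|\gamma|s)$ converges, almost everywhere and in $L^1_{\rm loc}(0,\infty)$, to the mean $G(s)$ over $\zeta=e^{\pm\mathrm i\varphi}$ of

$$w_A\log|1+(y_A-x_A)\zeta s|+w_D\log|1+y_D\zeta s|-w_D\log|1+x_D\zeta s|.$$

We claim that

$$\int_0^\infty G(s)s^{-\rho-1}\,ds>0\qquad(0<\rho\le\beta).\tag{4}$$

We use the classical formula

$$\int_0^\infty\log|1+zs|\,s^{-\rho-1}\,ds=\frac{\pi}{\rho\sin\pi\rho}\operatorname{Re}z^\rho\qquad(z\in\mathbb C,\ 0<\rho<1).$$

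For $\vartheta=|\arg z|$, the mean of $\operatorname{Re}(z\zeta)^\rho$ is

$$\langle z\rangle=|z|^\rho\max\{\cos\rho\vartheta\cos\rho\varphi,\ \cos\rho(\pi-\vartheta)\cos\rho(\pi-\varphi)\}.$$

To see this, note that the first product applies when $\vartheta+\varphi\le\pi$ and the second otherwise, and that their difference is $\sin\rho\pi\,\sin\rho(\pi-\vartheta-\varphi)$.

Put $c_\varphi=\max\{\cos\rho\varphi,\cos\rho(\pi-\varphi)\}>0$. For $z=y_A-x_A$ we have $\cos\rho(\pi-\vartheta)\ge\cos\rho\vartheta>0$, so $\langle y_A-x_A\rangle\ge g_A(\rho)c_\varphi$. Moreover,

$$\langle x_D\rangle-\langle y_D\rangle\le l_D(\rho)c_\varphi .$$

For a split pair this follows from $\langle1\rangle=\cos\rho\varphi$ and $\langle y\rangle\ge\operatorname{Re}y^\rho\cos\rho\varphi$. For an exact pair it follows from $0<\cos\rho(\pi-\psi)\le\cos\rho\psi$. Now (3) gives (4).

*Step 3: a weight for $r$.* For $0<\delta<1/2$ define a continuous function $\omega$ by $\omega=1$ on $(0,1/\delta]$ and

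$$-r\omega'(r)/\omega(r)=\min\{\beta,\ \delta\log(\delta r)\}\qquad(r>1/\delta).$$

We claim that, for all small $\delta$,

$$\int_{1/\delta}^\infty L(\gamma,r)\,\omega(r)\,\frac{dr}r\ge0\qquad\text{for every }\gamma\in\mathbb C.\tag{5}$$

Otherwise (5) fails along a sequence of pairs $(\delta,\gamma)$ with $\delta\to0$. By (a), $1/\delta<s_0(1+|\gamma|)$, so $|\gamma|\to\infty$. Pass to a subsequence on which $|\arg\gamma|\to\varphi$ and the value of $-r\omega'/\omega$ at $r=|\gamma|$ tends to some $\rho\in[0,\beta]$. This function is $\delta$-Lipschitz in $\log r$. Therefore $\omega(|\gamma|s)/\omega(|\gamma|)$ tends to $s^{-\rho}$ locally uniformly. It is also at most $\max\{1,s^{-\beta}\}$.

Divide the integral in (5) by $\omega(|\gamma|)$ and put $r=|\gamma|s$. By (c) and Step 2, the part with $s\le2s_0$ stays bounded. If $\rho=0$, the remaining part tends to $+\infty$ by (a), a contradiction.

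If $\rho>0$, then $\delta|\gamma|\to\infty$, so the first part converges to $\int_0^{2s_0}G(s)s^{-\rho-1}ds$. By (a), Fatou's lemma applies to the remaining part. The lower limit of the whole integral is then positive by (4), again a contradiction. This proves (5).

*Step 4: conclusion.* Fix $\delta$ so that (5) holds for both types of steps. For large $r$, $\omega(r)$ is a constant multiple of $r^{-\beta}$. By (b), truncating (5) at $r=R$ loses at most $O(R^{-\beta}\log R)$, uniformly in $\gamma$.

Choose a random triple as follows. Its kind has probabilities proportional to $w_A,w_D$, the number $b$ and the conjugation are uniform, and $r$ has density proportional to $\omega(r)/r$ on $[1/\delta,R]$. For every step and every shift, the logarithm of the modulus of the multiplier has expectation greater than $-cR^{-\beta}\log R$.

Allow also the shift $\infty$, whose multiplier is $1$; this covers $t<N$. For each list in $(\mathbb C\cup\{\infty\})^N$, the multipliers are almost surely defined. So at some triple they are defined and their product has modulus greater than $\exp(-cNR^{-\beta}\log R)$. The same triple works for all nearby lists. Since $(\mathbb C\cup\{\infty\})^N$ is compact, finitely many triples suffice. ∎

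**Theorem 1.** *Let $0<\eta<1$ and $\psi=\arcsin\eta$.*

(i) *Let $0<\beta<\pi/(2\pi-2\psi)$, and suppose that some $p\in\mathbb C$ with $|p|\le\eta$ and $|1-p|<1$ satisfies*

$$\operatorname{Re}(p-1)^\beta\,\cos\beta(\pi-\psi)>(1-\operatorname{Re}p^\beta)\cos\beta\psi.\tag{6}$$

*For all $\kappa\ge\kappa_0(\eta,\beta)$ and $N\ge1$ there is $K\in\mathcal K(\kappa,\eta)$, with $C=0$, for which MALI, IY and IB, started from $X_0=0$ with any admissible complex shifts, satisfy*

$$\mathrm{RES}_t\ge\tfrac14\exp(-N\kappa^{-\beta})\qquad(t\le N).\tag{7}$$

(ii) *Let $0<\beta<1/2$ and $(1-\eta^2)^\beta\cos\pi\beta+\eta^{2\beta}>1$. For all $\kappa\ge\kappa_0(\eta,\beta)$ and $N\ge1$ there are $K\in\mathcal K(\kappa,\eta)$ with diagonal $A,D$, and $X_0$ with $0\le X_0\le S$ and $\mathcal R(X_0)\ge0$, for which all four iterations satisfy (7) with any admissible complex shifts.*

*In both cases a tolerance $\varepsilon<1/4$ requires at least $\kappa^\beta\log\frac1{4\varepsilon}$ steps in the worst case.*

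**Proof.** The hypotheses are strict inequalities. We may therefore apply Lemma 1 with an exponent slightly larger than $\beta$. When $R$ is a fixed multiple of $\kappa$, this absorbs the factor $c\log R$.

(i) Shrink $p$ slightly so that $|p|<\eta$. The maximum of $\arg(1-\eta z)$ over $|z|=1$ is $\psi$. Hence there are $\eta'<\eta$ and a root of unity $z_0\neq1$ for which $\psi'=\arg(1-\eta'z_0)$ can replace $\psi$ in the hypotheses.

For IB take the pairs $(x_A,y_A)=(1,p)$ and $(x_D,y_D)=(e^{\mathrm i\psi'},0)$, and for IY exchange them. Then (6) is the hypothesis of Lemma 1. For MALI take $(1,p)$ twice; this is allowed because (6) implies $\operatorname{Re}(p-1)^\beta>1-\operatorname{Re}p^\beta$. Put $R=(1-\eta)\kappa$.

We realize each triple of the three finite sets by an equation. If the triple comes from a split pair, let

$$F=r(I-|p|U),\qquad z=p/|p|,$$

where $U$ is the upper shift matrix of order $N+1$. The lower triangular part of $F$ is $rI$. If the triple comes from an exact pair, let

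$$F=\frac r{|1-\eta'z_0|}(I-\eta'\Pi),\qquad z=z_0,$$

where $\Pi$ is the cyclic shift matrix whose size is the order of $z_0$. For a conjugate triple replace $z$ by $\bar z$. Put $v=(1,z,z^2,\dots)^T$. Take $(A,D)=(F,(b))$ for kind $A$, take $(A,D)=((b),F)$ for kind $D$, and let $C=0$. All diagonal entries lie in $[1,\kappa]$.

In the iteration to which the triple belongs, $t$ steps multiply the residual by a matrix $T$, on the left for kind $A$ and on the right for kind $D$. In the split case $T$ is a polynomial in $U$ of degree at most $N$, and $e_1^TU^jv=z^j$ for $j\le N$. In the exact case $T$ is a rational function of $\Pi$, and $\Pi v=zv$. In both cases $e_1^TTv$ is the product of the multipliers.

Fix $0<s<\eta-\max\{|p|,\eta'\}$. For kind $D$ take $B=se_1^T$, so that $\|BT\|\ge s|e_1^TTv|$. For kind $A$ take four copies of the equation, with

$$B_j=\tfrac s2\big(\mathbf 1+\operatorname{Re}(\mathrm i^jv)\big)\ge0,\qquad j=0,1,2,3.$$

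Since $sv=\sum_j\mathrm i^{-j}B_j$, one copy has $\|TB_j\|\ge\frac s4|e_1^TTv|$.

The direct sum of all these equations belongs to $\mathcal K(\kappa,\eta)$ and has $\|B\|\le s$. Its iterates are block diagonal, and Lemma 1 gives (7).

(ii) Take $p<\eta^2$ close to $\eta^2$, and use the pair $(1,p)$ twice. Choose $H>1$ with $\eta':=p(1+H)/(\eta H)<\eta$. Put $R=\kappa/H$ and $s=\eta-\eta'$. For kind $A$ take

$$A=(r),\quad D=\operatorname{diag}(Hr,b),\quad C=(c_1,0)^T,\quad B=(b_1,s),\quad c_1=\eta Hr.$$

For kind $D$ take

$$A=\operatorname{diag}(Hr,b),\quad D=(r),\quad C=(c_1,0),\quad B=(b_1,s)^T,\quad c_1=\eta r.$$

In both cases define $b_1$ by $b_1c_1=p(1+H-p)r^2$. These equations belong to $\mathcal K(\kappa,\eta)$.

The unknown has two entries $\xi_1,\xi_2$. The first residual is $c_1\xi_1^2-(1+H)r\xi_1+b_1$, whose smaller root is $pr/c_1$. Start from $\xi_1=pr/c_1$ and $\xi_2=0$. Then $\xi_1$ never changes, and the second residual is $s-((1-p)r+b)\xi_2$. Each step multiplies it by the multiplier of the triple. Taking the direct sum completes the proof. ∎

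**Remark.** Part (i) covers the mixed algorithm of [9], since one equation defeats both IY and IB. If the shifts are restricted to $\operatorname{Re}\gamma_t\ge0$, then (7), with $1/5$ in place of $1/4$, holds throughout a neighbourhood of $K$. This follows by continuity, because the closed half-plane together with $\infty$ is compact. The dominance inequalities in the construction are strict, so for such shifts the hard equation can be taken with $K$ irreducible and $B,C>0$.

## 3 Algorithms

We now construct shifts that match the exponent of Theorem 1(i) as $\eta\to0$. Fix an integer $k\ge1$. For a power of two $\theta$ put

$$q=(k+5)\log_2\theta,\qquad m=2q(k\log_2\theta+1),\qquad\kappa_j=\kappa\theta^{-j}\quad(j\in\mathbb Z).$$

We assume $\theta\ge100m^2$ and $m\ge2^k$. Both hold for all large $\theta$.

**Algorithm 1.**

1. For $j\le0$ let $V_j$ be the empty list.
2. For $j\ge1$ let $c_1\ge\dots\ge c_m$ be the numbers $\kappa_{j-k},\kappa_{j-k}/2,\kappa_{j-k}/4,\dots,\kappa_j$, each written $2q$ times. Put
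$$V_j=(V_{j-k},c_1,V_{j-k},c_2,\dots,V_{j-k},c_m,V_{j-1}).$$
3. Let $J$ be the least integer with $\kappa_J\le\theta^{-4}$.
4. Run (2) with the shifts $V_J$, and repeat this cycle until the tolerance is met.

**END Algorithm 1**

Every $V_j$ has even length, so $c_i$ and $c_{i+1}$ are used in steps of opposite types. All shifts in $V_j$ are at least $\kappa_j$, and induction gives

$$\sum_{\gamma\in V_j}1/\gamma\le2m/\kappa_j.\tag{8}$$

Each occurrence of a list $V_j$ in the recursion is called a *block*. The whole cycle has weight $1$. In a block of weight $W$, its own steps $c_i$ and the copies of $V_{j-k}$ have weight $W$, while the *tail* $V_{j-1}$ has weight $W/\theta$. The copies and the tail are its *children*. Let $W_t$ be the weight of step $t$, and let $n$ be the length of the cycle. For a sequence $\phi_0,\dots,\phi_n$ put

$$\|\phi\|_*=\max_t|\phi_t|+\max_{\text{blocks}}\frac{\operatorname{osc}\phi}{W}.$$

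Here $\operatorname{osc}\phi$ is the largest difference of two terms from the beginning to the end of the block. This norm is submultiplicative under termwise products.

**Lemma 2.** *Let $a,d\in[1,\kappa]$, $\lambda=a+d$ and $\mu=ad/\lambda$. Put $(P_t,Q_t)=(\gamma_t+d,\gamma_t+a)$ in a $D$-step and $(P_t,Q_t)=(\gamma_t+a,\gamma_t+d)$ in an $A$-step. Suppose that, during one cycle,*

$$x_{t+1}-x_t=-\frac\lambda{P_t}(x_t-\phi_t)+f_t,\tag{9}$$

*where $|x_0|\le1$, $\|\phi\|_*\le1$ and $|f_t|\le W_t\lambda\gamma_t/(P_tQ_t)$. Then, with $M=\theta^{k+7}$,*

$$\|x\|_*\le M,\qquad z_t:=(1+\mu/\gamma_t)|x_{t+1}-x_t|\le MW_t,\qquad|x_n-\phi_n|\le1/\theta.$$

**Proof.** Put $\nu=\max\{a,d\}$, $y_t=x_t-\phi_t$ and $r_t=1-\lambda/P_t$. Then $|r_t|\le Q_t/P_t$, and direct calculation gives

$$|y_{t+1}|\le\frac{Q_t}{P_t}|y_t|+2W_t,\qquad z_t\le\frac{\min\{\lambda,Q_t\}}{\gamma_t}|y_t|+W_t\min\Big\{1,\frac\lambda{\gamma_t}\Big\}.\tag{10}$$

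Consider consecutive steps $s,\dots,t-1$ inside a block of weight $W$, all with shifts at least $\nu$. Their multipliers $r_u$ lie in $[0,1]$. Thus $x_t-(\prod r_u)y_s$ is a convex combination of values of $\phi$, plus a sum of the $f_u$ with coefficients in $[0,1]$. Hence

$$|y_t|\le\Big(\prod r_u\Big)|y_s|+W\Big(1+2\nu\sum1/\gamma_u\Big).\tag{11}$$

Call $V_j$ *slow* if $\nu\le\kappa_j$. Empty blocks are slow. By (8) and (11), $|y|$ grows by at most $5mW$ in a slow block of weight $W$.

We prove the following claim by induction on $j$. Suppose that a block $V_j$ of weight $W$ is not slow and is entered with $|y|\le\theta^{k+5}W$. Then:

- each child that is not slow satisfies the same entry condition, with its own weight;
- $|y|\le2\theta^{k+5}W$ throughout the block, and $z_t\le\theta^{k+6}W$ at its own steps;
- the block is left with $|y|\le\theta^3W\kappa_j/\nu$.

The exit bound has the same value for a block and for its tail.

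*Case 1: $\kappa_j<\nu\le\kappa_{j-k}$.* The copies of $V_{j-k}$ are slow. Let $c^*$ be the value among the $c_i$ that lies in $[\nu,2\nu)$. Up to the last own step with this value, all shifts are at least $\nu$, and their reciprocals sum to at most $(m+2m^2)/\nu$. By (11), $|y|\le(\theta^{k+5}+7m^2)W$ on this part, and (10) gives the required bound on $z_t$.

Each of the $q$ pairs of own steps with shift $c^*$ contributes the factor

$$\frac{(c^*-a)(c^*-d)}{(c^*+a)(c^*+d)}\le\frac13 .$$

Since $3^{-q}\theta^{k+5}\le1$, this part ends with $|y|\le8m^2W$.

The remaining own steps have $c_i<\nu$, so $Q\le2\nu$ at each of them. Their types alternate and their shifts do not increase. Hence the value of $Q$ at $c_{i+1}$ is at most the value of $P$ at $c_i$. Let $u_i$ be the value of $Q|y|$ just before the step $c_i$. Then (10) gives

$$u_{i+1}\le u_i+2\nu(2+5m)W.$$

The first of these $u_i$ is at most $2\nu(8m^2+5m)W$, so all are at most $30m^2\nu W$. Up to the start of the tail, the values $|y|$, and the values $z_t$ at these steps, are therefore at most

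$$37m^2W\nu/\kappa_j\le\tfrac12\theta W\nu/\kappa_j\le\theta^{k+1}W.$$

If the tail is not slow, its entry condition holds and induction applies. If it is slow, then $\nu\le\theta\kappa_j$, and throughout the tail $|y|\le(\theta^2/2+5m)W\le\theta^3W\kappa_j/\nu$.

*Case 2: $\nu>\kappa_{j-k}$.* No child is slow. The first copy of $V_{j-k}$ satisfies the entry condition. By induction, any copy that satisfies it is left with $|y|\le\theta^3W\kappa_{j-k}/\nu$. The next step has $\kappa_j\le\gamma_t<\nu$, so $Q_t|y_t|/\gamma_t\le2\theta^{k+3}W$. By (10), both $z_t$ and $|y_{t+1}|$ are at most $\theta^{k+4}W$. Thus the next child satisfies the entry condition, even if it is the tail. This proves the claim.

The whole cycle is not slow and is entered with $|y_0|\le2$. So $|y_n|\le\theta^3\kappa_J\le1/\theta$ and $\max|x_t|\le3\theta^{k+5}$. On each block of weight $W$ that is not slow, $\operatorname{osc}x\le5\theta^{k+5}W$.

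It remains to consider a slow block $V_i$ of weight $W'$. Let $W$ be the weight of the smallest block containing it that is not slow. The product of the weight and the scale $\kappa_j$ never decreases from a block to a child. Hence $W'\kappa_i\ge W\nu/\theta$. For every step inside $V_i$, (10) now gives

$$z_t\le\frac{2\nu}{\gamma_t}\,3\theta^{k+5}W\le6\theta^{k+6}W'\frac{\kappa_i}{\gamma_t}.$$

This is at most $MW'$. By (8), its sum over the block is at most $12m\theta^{k+6}W'\le MW'/2$, which bounds $\operatorname{osc}x$. ∎

**Theorem 2.** *Let $\eta\le\theta^{-k-8}$, $K\in\mathcal K(\kappa,\eta)$ and $0\le X_0\le S$, $X_0\ne S$. For each of the four iterations, Algorithm 1 converges to $S$, and after $i$ cycles $\mathrm{RES}\le4\kappa\,2^{-i}$. A cycle has at most $(2m)^{1+5/k}\kappa^\alpha$ steps, where*

$$\alpha=\frac{\log(2m)}{k\log\theta}.$$

**Proof.** Let $n_j$ be the length of $V_j$, and put $\xi=(2m)^{1/k}\ge2$. From $n_j=m(n_{j-k}+1)+n_{j-1}$ we obtain $n_j+1\le\xi^{j+k}$ for $j>-k$. Since $J\le\log_\theta\kappa+5$, the bound on the length follows.

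Write $A=A_0-A_1$ and $D=D_0-D_1$, where $A_0=\operatorname{diag}(a_i)$ and $D_0=\operatorname{diag}(d_j)$ are the diagonal parts. Then $M_A=A_0-A_2$ and $M_D=D_0-D_2$ with $0\le A_2\le A_1$ and $0\le D_2\le D_1$. Define

$$\widehat Y_{ij}=|Y_{ij}|\,(1+d_j/a_i),\qquad\|Y\|_K=\|\widehat Y\|.$$

Both $|Y|\mathbf 1$ and $A_0^{-1}|Y|D_0\mathbf 1$ are at most $\|Y\|_K\mathbf 1$. By (1), $\widehat S=A_0^{-1}(B+A_1S+SD_1+SCS)$. Since $S\mathbf 1\le\mathbf 1$, this gives $\|S\|_K\le\eta+2\eta\|S\|_K$, so $\|S\|_K\le2\eta$. For $H\ge0$ and $h=\|H\|_K$, diagonal dominance then yields

$$\|A_0^{-1}(A_1H+HD_1+SCH+HCS+HCH)\|\le\eta(4h+h^2).\tag{12}$$

For $E=S-X$ we have $\mathcal R(X)=A_0E+ED_0-\mathcal F(E)$, where

$$\mathcal F(E)=A_1E+ED_1+SCE+ECS-ECE.$$

By (12),

$$\tfrac12\|E\|_K\le\|\mathcal R(X)\|\le2\kappa\|E\|_K\qquad\text{if }\|E\|_K\le1.\tag{13}$$

Consider one cycle with errors $E_t=S-X_t$, assuming only that $\epsilon:=\|E_0\|_K\le2\eta$. Put $\Delta_t=E_{t+1}-E_t$. Each entry $x_t=(E_t)_{ij}$ satisfies (9) with $a=a_i$, $d=d_j$, $\phi_t=\mathcal F(E_t)_{ij}/\lambda$ and

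$$f_t=\begin{cases}(\Delta_tD_2)_{ij}/P_t&\text{in a $D$-step},\\(A_2\Delta_t)_{ij}/P_t&\text{in an $A$-step}.\end{cases}$$

For this entry put $H_{ij}=\max\{\|x\|_*,\max_tz_t/W_t\}$ and $\Phi_{ij}=\|\phi\|_*$. Let $h=\|H\|_K$. Submultiplicativity and (12) give $\|\Phi\|_K\le\eta(4h+h^2)$.

To estimate $f_t$, note that

$$|(\Delta_t)_{ij}|\le\frac{W_t\widehat H_{ij}}{1+d_j/a_i+d_j/\gamma_t}.$$

In a $D$-step drop the first term of the denominator, and in an $A$-step drop the second. In both cases we obtain $|f_t|\le\Psi_{ij}W_t\lambda\gamma_t/(P_tQ_t)$, where $\Psi\ge0$ is defined by

$$\widehat\Psi=\widehat HD_0^{-1}D_1+A_0^{-1}A_1\widehat H.$$

Thus $\|\Psi\|_K\le2\eta h$.

Apply Lemma 2 to each entry, scaled by the corresponding entry of $Z=|E_0|+\Phi+\Psi$. It gives $H\le MZ$ and $|E_n|\le\Phi+Z/\theta$. In particular,

$$h\le M\big(\epsilon+\eta(6h+h^2)\big).$$

Since $\eta M\le1/\theta$, the inequality $h\le1$ implies $h\le2M\epsilon\le4/\theta<1$. Now replace $E_0$ by $sE_0$, $0\le s\le1$. The resulting $h$ is continuous in $s$ and vanishes at $s=0$, so it never reaches $1$. Hence $h\le2M\epsilon$, and

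$$\|E_n\|_K\le5\eta h+(\epsilon+7\eta h)/\theta\le12\epsilon/\theta\le\epsilon/2.$$

Initially $\|S-X_0\|_K\le\|S\|_K\le2\eta$, so every cycle halves the error. Within a cycle the error is at most $2M$ times its value at the start, so the whole sequence converges. The residual bound follows from (13). ∎

Fix $0<\varepsilon<1/4$ and one of the iterations. For each equation with $B\ne0$, take the least number of steps in which some admissible complex shifts give $\mathrm{RES}\le\varepsilon$ from $X_0=0$. Let $N(\kappa,\eta)$ be the supremum of this number over $\mathcal K(\kappa,\eta)$, and put

$$\beta^*(\eta)=\limsup_{\kappa\to\infty}\frac{\log N(\kappa,\eta)}{\log\kappa}.$$

**Corollary 1.** *For each of MALI, IY and IB, $0<\beta^*(\eta)\le1$ for all $0<\eta<1$. Moreover,*

$$\lim_{\eta\to1}\beta^*(\eta)=1,\qquad\beta^*(\eta)=(2+o(1))\frac{\log\log(1/\eta)}{\log(1/\eta)}\quad(\eta\to0).$$

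**Proof.** Proposition 1 gives $\beta^*\le1$. Take $p=\eta$ and $\beta<1/2$. Since $\cos\beta(\pi-\psi)\ge\cos\pi\beta\cos\beta\psi$, condition (6) follows from

$$(1-\eta)^\beta\cos^2\pi\beta+\eta^\beta>1.\tag{14}$$

The left side tends to $2$ as $\beta\to0$, so $\beta^*>0$.

Put $u=\log(1/\eta)$ and $\beta=c(\log u)/u$ with fixed $0<c<2$. The left side of (14) is at least $1-\eta-\pi^2\beta^2+u^{-c}$, which exceeds $1$ for small $\eta$. This proves the lower estimate as $\eta\to0$.

For the upper estimate, fix $k$ and let $\theta$ be the largest power of two with $\theta^{k+8}\le1/\eta$. Then $\log(2m)=(2+o(1))\log u$, and Theorem 2 gives

$$\beta^*(\eta)\le\alpha=(2+o(1))\,\frac{k+8}k\,\frac{\log u}u.$$

Since $k$ is arbitrary, the asymptotic formula follows.

Finally, fix $0<\beta<1$, write $\eta=\cos\chi$ and take $p=\eta e^{\mathrm i\chi}$. Then $p-1=\sin\chi\,e^{\mathrm i(\pi/2+\chi)}$. The left side of (6) is $(\sin\chi)^\beta\cos^2\beta(\pi/2+\chi)$, and the right side is $O(\chi^2)$. So Theorem 1(i) applies for all small $\chi$, and $\beta^*(\eta)\to1$. ∎

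## 4 Numerical Examples

Table 1 lists exponents to which Theorem 1(i) applies, with the two sides of (6) rounded. The choices of $p$ are those used in the proof of Corollary 1 and have not been optimized.

Table 1. Lower bounds $\beta$ for $\beta^*(\eta)$, with $\chi=\arccos\eta$.

| $\eta$ | $p$ | $\beta$ | left side of (6) | right side of (6) |
|---|---|---|---|---|
| $10^{-6}$ | $\eta$ | 0.13 | 0.842 | 0.834 |
| 0.01 | $\eta$ | 0.21 | 0.624 | 0.620 |
| 0.1 | $\eta$ | 0.26 | 0.468 | 0.450 |
| 0.5 | $\eta e^{\mathrm i\chi}$ | 0.37 | 0.304 | 0.278 |
| 0.9 | $\eta e^{\mathrm i\chi}$ | 0.59 | 0.0834 | 0.0737 |
| 0.99 | $\eta e^{\mathrm i\chi}$ | 0.81 | 0.00684 | 0.00587 |

These are asymptotic worst-case bounds. The threshold on $\kappa$ in Theorem 1 and the order of the hard equations come from compactness arguments and are not explicit. Algorithm 1 is analysed in exact arithmetic and for very small $\eta$; its purpose is to show that the lower bound is sharp. The value of $\beta^*(\eta)$ at a fixed $\eta$ remains open.
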